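\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\fhec}{f_{\mathrm{HEC}}}
\newcommand{\pihec}{\pi_{\mathrm{HEC}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{A Short Proof that Hyperedge Cutting is Near Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does greedy testing reach a decision so quickly? For Bayesian active learning with overlapping decision regions, Javdani et al.\ (2014) stated that their \emph{Hyperedge Cutting} (HEC) algorithm uses, in expectation, at most $k\ln(1/\pmin)+1$ times as many tests as an optimal policy. Their argument combines a long verification of adaptive submodularity with a general covering theorem whose proof was later found to be flawed.

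We give a short, self-contained proof of the bound with its original constant. Adaptive submodularity follows from one identity, which writes the gain of a test as a sum of monotone terms. The bound then follows by induction on the set of consistent hypotheses, with no appeal to a covering theorem. The proof also removes the assumption of a rational prior and slightly improves the factor.
\end{abstract}

\section{Introduction}

In Bayesian active learning, an unknown hypothesis is drawn from a known prior, and a learner runs tests one at a time to narrow down the possibilities. Often the learner only needs to know enough to act. A physician, for example, can stop testing once a single treatment suits every diagnosis still under consideration. \citet{javdani} modeled this as the \emph{Decision Region Determination} (DRD) problem. It contains the \emph{Optimal Decision Tree} problem \citep{kosaraju,dasgupta,guillory}, where each decision suits one hypothesis, and \emph{Equivalence Class Determination} \citep{gkr}, where each hypothesis has one suitable decision.

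The main theorem of \citet{javdani} is that their greedy HEC algorithm has approximation factor $k\ln(1/\pmin)+1$. Here $k$ measures the overlap of the decision regions and $\pmin$ is the least prior probability. Their proof has two steps.

The first step shows that the HEC objective is \emph{adaptive submodular}. It scales the prior to integers, removes one unit of mass, and tracks the change in the gain of a test through several pages of cancellations among classes of hyperedges. For disjoint regions, the same property has been proved by estimating partial derivatives of the gain \citep{gkr,recap}.

The second step quotes a theorem of \citet{gk}, which asserts a factor $1+\ln(Q/\eta)$ for greedily covering an adaptive submodular function with target value $Q$ and least positive shortfall $\eta$. \citet{nan} found an error in the proof of that theorem, and \citet{harris} gave a counterexample with non-uniform costs. The factor is valid when test outcomes are independent \citep{hkp}, but in DRD they are correlated. General replacements exist, and for HEC they apply with $Q=1$ and $\eta=\pmin^k$. The analysis of threshold policies by \citet{ekm} bounds the cost by $(C+1)\ln(m/\pmin^k)+1$, where $C$ is the optimal cost and $m$ the number of tests; see also \citet{weitzman}. The analysis of non-completion probabilities by \citet{acn} gives the factor $4(k\ln(1/\pmin)+1)$. These routes still need the first step, and they lose the stated constant. We know of no earlier complete proof that keeps it.

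In this paper we replace both steps by short direct arguments. The algorithm is unchanged, and no outside result is used. Our contributions are as follows:
\begin{enumerate}
\item We show that hyperedge weight \emph{per unit of probability mass} is monotone, and deduce adaptive submodularity from a single identity.
\item We prove the performance bound by one induction, using the fact that every informative test cuts weight at least $\pmin^k$.
\item We obtain the original guarantee for arbitrary real priors, with the factor reduced by the logarithm of the optimal cost.
\end{enumerate}

\section{Problem Statement}

We are given finite sets of hypotheses $\cH$, tests $\cT$ and outcomes $\cO$. Under hypothesis $h$, test $t$ has outcome $h(t)\in\cO$. The true hypothesis is drawn from a prior $P$ with $\pmin=\min_h P(h)>0$. Evidence $\cS\subseteq\cT\times\cO$ leaves the consistent hypotheses
\[
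\cV(\cS)=\{h\in\cH : h(t)=o \text{ for all } (t,o)\in\cS\}.
\]
We only consider evidence for which this set is nonempty.

\paragraph{Decision regions.}
A family $\cR$ of possibly overlapping subsets of $\cH$, called \emph{regions}, covers $\cH$. Call a set $V\subseteq\cH$ \emph{decided} if some region contains it. A \emph{policy} $\pi$ looks at the evidence so far and either runs another test or stops. It is \emph{feasible} if it always stops with $\cV(\cS)$ decided, and its cost $\cost(\pi)$ is the expected number of tests it runs. The DRD problem asks for a feasible policy $\pi^*$ of least cost. We assume throughout that a feasible policy exists.

\section{The HEC Algorithm}

We recall the algorithm of \citet{javdani} and state the three theorems about it, keeping their numbering. Complete proofs are in the Appendix.

\subsection{Overview}
HEC assigns a weight to the set of consistent hypotheses. The weight vanishes exactly when the set is decided, and each test is chosen to lower it as much as possible in expectation. We treat weights, gains and costs as functions of an \emph{arbitrary} set $V\subseteq\cH$. This lets us delete hypotheses one at a time and argue by induction on $|V|$.

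\subsection{Splitting hypergraph construction}
Partition $\cH$ into \emph{subregions}, putting two hypotheses together when they belong to exactly the same regions. Call a collection of subregions \emph{conflicting} if no region contains all of them. Enlarging a conflicting collection keeps it conflicting. The set $\cE$ of \emph{hyperedges} consists of all conflicting multisets of exactly $k$ subregions, where
\begin{equation}\label{eq:k}
k=1+\min\Bigl(\max_{h\in\cH}|\{r\in\cR : h\in r\}|,\ \max_{r\in\cR}|\{\text{subregions } g : g\subseteq r\}|\Bigr).
\end{equation}
For $V\subseteq\cH$ and a multiset $e$ of subregions, put
\[
w_V(e)=\prod_{g\in e}P(V\cap g),\qquad W(V)=\sum_{e\in\cE}w_V(e),
\]
where products count multiplicity. Thus $W$ is nondecreasing under inclusion. The hyperedge weight remaining after evidence $\cS$, written $w(\cE(\cS))$ in the analysis of \citet{javdani}, is $W(\cV(\cS))$. A hyperedge is \emph{cut} once its weight is zero.

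\subsection{Relating DRD and HEC}
The choice of $k$ makes cutting every hyperedge the same task as reaching a decision.

\begin{theorem}\label{th:iff}
A set $V\subseteq\cH$ is decided if and only if $W(V)=0$.
\end{theorem}

\subsection{The greedy policy}
The HEC objective is $\fhec(\cS)=W(\cH)-W(\cV(\cS))$. A test $t$ splits a nonempty set $V$ into the parts $V_o=\{h\in V: h(t)=o\}$. When $V$ is the set of consistent hypotheses, the expected increase in $\fhec$ from running $t$ is
\begin{equation}\label{eq:gain}
\Delta(t\mid V)=W(V)-\sum_{o}\frac{P(V_o)}{P(V)}\,W(V_o).
\end{equation}
Write $\Delta^*(V)=\max_t\Delta(t\mid V)$. The policy $\pihec$ starts from $V=\cH$. While $W(V)>0$, it runs a test attaining $\Delta^*(V)$, observes the outcome $o$, and replaces $V$ by $V_o$. Ties may be broken arbitrarily.

\subsection{Theoretical Analysis}
In this setting, \emph{strong adaptive monotonicity} means that no observation lowers $\fhec$. \emph{Adaptive submodularity} means that $\Delta(t\mid\cV(\cS'))\le\Delta(t\mid\cV(\cS))$ whenever $\cS\subseteq\cS'$.

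\begin{theorem}\label{th:as}
For every test $t$ and all $\emptyset\ne U\subseteq V\subseteq\cH$, we have $\Delta(t\mid U)\le\Delta(t\mid V)$. The objective $\fhec$ is adaptive submodular and strongly adaptive monotone.
\end{theorem}

Adaptive submodularity bounds the progress of each test of an optimal policy from above, by the greedy gain. In HEC that progress is also bounded from below, by $\pmin^k$. The general covering theorems do not assume such a lower bound, and it is what makes a direct induction possible.

\begin{theorem}\label{th:main}
The policy $\pihec$ is feasible, and
\[
\cost(\pihec)\le\bigl(k\ln(1/\pmin)+1\bigr)\,\cost(\pi^*).
\]
If $\cH$ is undecided, so that $\cost(\pi^*)\ge1$, the factor can be lowered to $k\ln(1/\pmin)+1-\ln\cost(\pi^*)$.
\end{theorem}

For disjoint regions $k=2$, and HEC is the EC2 algorithm. Theorem~\ref{th:main} therefore also proves, for unit costs, the factor $2\ln(1/\pmin)+1$ stated by \citet{gkr}, which rested on the same covering theorem.

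\section{Conclusions}
The guarantee for HEC comes from one property of the splitting hypergraph. Deleting a hypothesis from an undecided set removes at least that hypothesis's proportional share of the weight, and never less than $\pmin^k$. The first bound gives adaptive submodularity, and the second turns it into the approximation factor.

Like the original theorem, Theorem~\ref{th:main} counts tests. \citet{javdani} mention non-uniform costs in a footnote. For such costs our proof gives two slightly weaker bounds, recorded at the end of the Appendix. We do not know whether the factor $k\ln(1/\pmin)+1$ still holds when a single test can cost more than $\cost(\pi^*)$.

\section{Appendix}
We prove the three theorems in order, after one lemma about $k$. Throughout, $\eta=\pmin^k$, and $d+g$ denotes the multiset $d$ with one more copy of the subregion $g$.

\subsection{The role of $k$}
The definition of $k$ enters only through the next lemma. Its idea is due to \citet{javdani}, who use it in their Lemmas 1 and 3.1.1. One statement serves both purposes.

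\begin{lemma}\label{lem:k}
Let $A$ be a conflicting collection and let $g$ be any subregion. There is a set $B$ of at most $k-1$ members of $A$ such that $B\cup\{g\}$ is conflicting.
\end{lemma}

\begin{proof}
Take an inclusion-minimal set $B$ of members of $A$ with $B\cup\{g\}$ conflicting. Then $g\notin B$. For each $b\in B$, minimality gives a region $r_b$ that contains $g$ and every member of $B\setminus\{b\}$, and hence does not contain $b$. These $|B|$ regions are therefore distinct. They all contain $g$, and each contains at least $|B|$ subregions. So both maxima in \eqref{eq:k} are at least $|B|$.
\end{proof}

\subsection{Theorem~\ref{th:iff}: Decided sets have zero weight}

\begin{proof}
If $V$ lies in a region, so does every subregion meeting $V$. Each hyperedge then has a member disjoint from $V$, and $W(V)=0$.

If $V$ is undecided, the subregions meeting $V$ are conflicting. By Lemma~\ref{lem:k}, with $g$ any one of them, at most $k$ of them already conflict. Padding these with copies of $g$ gives a hyperedge of positive weight.
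\end{proof}

\subsection{Theorem~\ref{th:as}: Monotonicity of the gain}
Let $\rho(V)=W(V)/P(V)$ be the weight per unit mass, with $\rho(\emptyset)=0$.

\begin{lemma}\label{lem:delete}
\textup{(a)} The function $\rho$ is nondecreasing under inclusion.
\textup{(b)} If $V$ is undecided and $U\subsetneq V$, then $W(U)\le W(V)-\eta$.
\end{lemma}

\begin{proof}
It suffices to study the deletion of one hypothesis $h$ from a set $V$. Let $g$ be the subregion of $h$, and put
\[
D=\{d : d+g\in\cE\},\qquad L=\sum_{d\in D}w_V(d).
\]
Deleting $h$ lowers the weight of each hyperedge $d+g$ by at least $P(h)\,w_V(d)$, and raises no weight. Hence
\begin{equation}\label{eq:drop}
W(V)-W(V\setminus\{h\})\ge P(h)\,L.
\end{equation}
By Lemma~\ref{lem:k}, every hyperedge has $k-1$ entries that conflict together with $g$. In other words, it has the form $d+g'$ for some $d\in D$ and some subregion $g'$. Hence
\begin{equation}\label{eq:link}
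W(V)\le\sum_{d\in D}\sum_{g'}w_V(d)\,P(V\cap g')=L\,P(V).
\end{equation}
Combining \eqref{eq:drop} and \eqref{eq:link} gives $W(V\setminus\{h\})\le W(V)-P(h)\rho(V)=\rho(V)\,P(V\setminus\{h\})$, which proves (a).

If $V$ is undecided, then $L>0$ by Theorem~\ref{th:iff} and \eqref{eq:link}. A positive term of $L$ is a product of $k-1$ masses, each at least $\pmin$. So $P(h)L\ge\eta$, and \eqref{eq:drop} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:as}]
Fix $t$. Adding and subtracting $\sum_o W(V_o)$ in \eqref{eq:gain} gives
\begin{equation}\label{eq:identity}
\Delta(t\mid V)=\Bigl[W(V)-\sum_o W(V_o)\Bigr]+\sum_o\rho(V_o)\,\frac{P(V_o)\,P(V\setminus V_o)}{P(V_o)+P(V\setminus V_o)}.
\end{equation}
As $V$ grows, so do the sets $V_o$ and $V\setminus V_o$. We check that no term of \eqref{eq:identity} decreases.

For the bracket, substitute $P(V\cap g)=\sum_o P(V_o\cap g)$ in $W(V)$ and expand. The products whose $k$ factors all have the same outcome add up to $\sum_o W(V_o)$. The bracket is the sum of the other products, and each of these is nondecreasing in $V$.

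In the last sum, $\rho(V_o)$ is nonnegative and nondecreasing by Lemma~\ref{lem:delete}(a). So is the fraction, because $ab/(a+b)$ equals $(1/a+1/b)^{-1}$ for $a,b>0$, and equals $0$ if one of $a,b$ is zero.

Finally, more evidence can only shrink $\cV(\cS)$. So the monotonicity of $\Delta(t\mid\cdot)$ gives adaptive submodularity, and the monotonicity of $W$ gives strong adaptive monotonicity.
\end{proof}

\subsection{Theorem~\ref{th:main}: The performance bound}
For nonempty $V$, suppose the true hypothesis is known to lie in $V$ and is drawn from $P(\cdot\mid V)$. Let $\OPT(V)$ be the least expected number of tests needed to reach a decided set. It is finite, since $\pi^*$ reaches one. An optimal policy for $V$ also works on each part $V_o$ of any test, and its expected costs on the parts average to $\OPT(V)$. Thus
\begin{equation}\label{eq:opt}
\sum_o\frac{P(V_o)}{P(V)}\,\OPT(V_o)\le\OPT(V).
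\end{equation}
Here and below, empty parts are omitted. Induction with \eqref{eq:opt} is a standard tool for decision trees \citep[see, e.g.,][]{guillory,szyfelbein}. The upper bound in the next lemma is the usual greedy inequality for adaptive submodular functions \citep{gk}.

\begin{lemma}\label{lem:rate}
If $V$ is undecided, then $\eta\le W(V)/\OPT(V)\le\Delta^*(V)$.
\end{lemma}

\begin{proof}
Take an optimal decision tree for $V$. Label each internal node by its set $U\subseteq V$ of consistent hypotheses and its test $t$. By optimality, $U$ is undecided and $t$ is not constant on $U$. Lemma~\ref{lem:delete}(b) and Theorem~\ref{th:as} then give
\[
\eta\le\Delta(t\mid U)\le\Delta^*(V).
\]
The quantities $P(U)\Delta(t\mid U)=P(U)W(U)-\sum_oP(U_o)W(U_o)$ telescope over the tree, and $W$ vanishes at the leaves. Summing over internal nodes, we have
\[
W(V)=\sum_{(U,t)}\frac{P(U)}{P(V)}\,\Delta(t\mid U),
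\qquad
\OPT(V)=\sum_{(U,t)}\frac{P(U)}{P(V)}.
\]
So $W(V)/\OPT(V)$ is a weighted average of numbers in $[\eta,\Delta^*(V)]$.
\end{proof}

In particular, a greedy test at an undecided set $V$ has positive gain, so all its parts $V_o$ are smaller than $V$. Hence HEC terminates, and by Theorem~\ref{th:iff} it is feasible. Let $\ALG(V)$ be its expected number of tests when started from $V$, under the worst tie-breaking.

The last lemma is an adaptive version of the classical bound $\OPT\cdot(1+\ln(n/\OPT))$ for greedy set cover on $n$ elements; compare also \citet{wolsey}. The free parameter makes the bound linear in $\OPT$ and $W$, so that it can be averaged over outcomes.

\begin{lemma}\label{lem:induction}
For every nonempty $V\subseteq\cH$ and every $\lambda>0$,
\[
\ALG(V)\le\OPT(V)\ln\frac{\lambda}{\eta}+\frac{W(V)}{\lambda}.
\]
\end{lemma}

\begin{proof}
We use induction on $|V|$. If $V$ is decided, both sides are zero. Otherwise the right side is smallest at $\lambda=W(V)/\OPT(V)$, so it suffices to treat this value. By Lemma~\ref{lem:rate}, it satisfies $\ln(\lambda/\eta)\ge0$ and $\Delta^*(V)/\lambda\ge1$. With $V_o$ the parts of the first greedy test,
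\begin{align*}
\ALG(V)&\le1+\sum_o\frac{P(V_o)}{P(V)}\Bigl(\OPT(V_o)\ln\frac{\lambda}{\eta}+\frac{W(V_o)}{\lambda}\Bigr)
&&\text{by induction}\\
&\le1+\OPT(V)\ln\frac{\lambda}{\eta}+\frac{W(V)-\Delta^*(V)}{\lambda}
&&\text{by \eqref{eq:opt} and \eqref{eq:gain}}\\
&\le\OPT(V)\ln\frac{\lambda}{\eta}+\frac{W(V)}{\lambda}.&&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Feasibility was shown above. If $\cH$ is decided, both costs are zero. Otherwise $\OPT(\cH)=\cost(\pi^*)\ge1$. Also $W(\cH)\le\bigl(\sum_gP(g)\bigr)^k=1$, since distinct hyperedges give distinct terms in the expansion of this power. Lemma~\ref{lem:induction} with $V=\cH$ and $\lambda=1/\cost(\pi^*)$ gives
\[
\cost(\pihec)\le\bigl(k\ln(1/\pmin)+1-\ln\cost(\pi^*)\bigr)\,\cost(\pi^*)
\le\bigl(k\ln(1/\pmin)+1\bigr)\,\cost(\pi^*).\qedhere
\]
\end{proof}

\subsection{Variants}

\paragraph{Smaller $k$.}
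\citet{javdani} also allow any $k\ge k_{\mathrm{as}}$. Here $k_{\mathrm{as}}-1$ is the largest size of a family of regions that has a common hypothesis and, for each member, a hypothesis lying in all the others but not in that member. The regions $r_b$ in Lemma~\ref{lem:k} form such a family. So that lemma, and with it all three theorems, holds for every $k\ge k_{\mathrm{as}}$.

\paragraph{Non-uniform costs.}
Let test $t$ cost $c_t\in(0,c_{\max}]$, let HEC maximize $\Delta(t\mid V)/c_t$, and let $\Delta^*(V)$ denote this maximum. Assume $\cH$ is undecided. The proofs of Lemmas~\ref{lem:rate} and~\ref{lem:induction} go through with each test counted at its cost and with $\eta/c_{\max}$ in place of $\eta$. Taking $\lambda=1/c_{\max}$ gives
\[
\cost(\pihec)\le k\ln(1/\pmin)\,\cost(\pi^*)+c_{\max}.
\]
Both lemmas also hold with $\eta\,\pmin/\cost(\pi^*)$ in place of $\eta$, because an undecided $V$ has $W(V)\ge\eta$ and $\OPT(V)\le\cost(\pi^*)/P(V)\le\cost(\pi^*)/\pmin$. Taking $\lambda=1/\cost(\pi^*)$ then gives the factor $(k+1)\ln(1/\pmin)+1$ for arbitrary positive costs.

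\end{document}
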